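\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=25mm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{examplectd}{Example 1 (cont'd)}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{\textbf{Converging Bounds for Differential Privacy\\ via Bounded Multipliers}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differential privacy protects individuals by adding noise to published statistics, and one would like this noise to be as small as the privacy requirement permits. Selvi, Liu and Wiesemann enclose the least expected loss of an $(\varepsilon,\delta)$-differentially private noise distribution between two hierarchies of linear programs. Their main theorem states that the gap between the hierarchies vanishes. Its proof uses eight lemmas and a third, intermediate hierarchy.

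In this paper, we prove the theorem in half a page, under the same assumptions, with one application of finite linear programming duality. Adding up a block of dual constraints bounds the optimal multipliers of the upper bounding problem, and this bound turns the same multipliers into a nearly optimal solution of the lower bounding problem. The argument also gives a rate of convergence and a support that does not depend on the desired accuracy. Separately, we show that the companion theorem for data dependent noise can fail if the weight on the query outputs vanishes on an interval, and we prove it for weights that are positive almost everywhere.

\medskip\noindent\textbf{Keywords:} Differential Privacy; Linear Programming Duality; Slater's Condition.
\end{abstract}

\section{Introduction}

A statistic that is computed from personal records can reveal those records to anyone who knows enough about the rest of the data. \emph{Differential privacy} (DP) limits this risk by asking that no single record has much influence on the distribution of what is published \citep{DKMMN06,DMNS06}. A randomized algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if
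\[
\Prob[\mathcal A(D)\in A]\le e^\varepsilon\cdot\Prob[\mathcal A(D')\in A]+\delta
\]
for all events $A$ and all databases $D,D'$ that differ in one row. We consider algorithms that add noise to a real-valued query $f$. The \emph{sensitivity} $\Delta f$ is the supremum of $|f(D)-f(D')|$ over such pairs of databases, and a noise realization $x$ causes a loss $c(x)$.

\begin{example}
Suppose that a query with $\Delta f=1$ is to be released under $(1,0.2)$-DP, and that $c(x)=|x|$. The best noise density that is constant on cells of length $1/k$ and supported on a given interval can be found by linear programming. How long must the interval be, and how large $k$, for this density to be nearly optimal among all noise distributions?
\end{example}

For $\delta=0$ and symmetric, increasing losses, staircase distributions are optimal \citep{GV12,SD13}. For $\delta>0$, \citet{GV13} write the problem for integer-valued queries as a linear program and compare uniform and discrete Laplace noise with lower bounds from its relaxations. \citet{GDGK20} show that truncated Laplace noise is asymptotically optimal in the high-privacy regime, and \citet{LSW26} design Gaussian mixtures for moderate and low privacy. For the related problem that arises under many compositions, \citet{Cactus22} prove that finitely parametrized, piecewise constant densities approach the optimum.

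The closest work is that of \citet{SLW25}, henceforth SLW.\footnote{Statements and numbering refer to the arXiv version of December 2024.} For all $\varepsilon,\delta>0$ and a general loss, they introduce upper and lower bounding linear programs and prove that the gap tends to zero as the support grows and the grid is refined (their Theorem~1). This is the only earlier proof that we are aware of. It works with noise distributions. After establishing monotonicity and feasibility, it defines an intermediate problem, shows that the optimal solutions of that problem have light tails, truncates the tails, restores privacy by mixing with a solution for a smaller $\delta$, and passes to the limit first in the support and then in the grid (their Lemmas~A.4--A.11).

We work with the multipliers instead. They need no truncation or repair, since the multipliers of the upper bounding problem can be used unchanged in the lower bounding problem. Of the steps above, only the feasibility of a uniform distribution, the padding of a solution with zeros and the uniform continuity of the loss remain. The individual ingredients are known. That a strictly feasible point bounds the optimal multipliers is a classical consequence of Slater's condition; see, for example, \citet{NO09}. Our strictly feasible point is the uniform noise of \citet{GV13}, which SLW use to show feasibility. For a different privacy measure and a binary secret, \citet{Paa26} deduces that the optimal noise has a bounded support by comparing a growing cost with the multipliers in the optimality conditions. What we add is the observation that one multiplier bound holds for every grid, and that this bound implies the whole theorem.

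This paper makes three contributions.
\begin{enumerate}
\item[\emph{(i)}] We give a short proof of Theorem~1 of SLW in full generality (Appendix~\ref{app:main}). It uses no auxiliary lemma and no result of SLW.
\item[\emph{(ii)}] The same proof shows more. One explicit support serves all accuracies, the gap is at most a modulus of continuity of the loss, and every optimal noise distribution has a bounded support.
\item[\emph{(iii)}] We show that the data dependent analogue (Theorem~2 of SLW) is false for some non-negative weights, and we prove it for weights that are positive almost everywhere. This part is not needed for \emph{(i)} and \emph{(ii)}.
\end{enumerate}

Section~\ref{sec:indep} states the main theorem and its consequences, Section~\ref{sec:dep} treats data dependent noise, and Section~\ref{sec:concl} concludes. The proofs are collected in the e-companion. Apart from elementary analysis, they rely only on the duality theorem of linear programming: if a finite linear program has a non-empty and bounded feasible region, then it and its dual have optimal solutions, and their optimal values agree \citep[\S7.4]{Sch86}.

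\medskip\noindent\textbf{Notation.}
We write $[K]=\{1,\dots,K\}$ and $[\pm L]=\{-L,\dots,L\}$, and $\ind{\cdot}$ is the indicator of a condition. A probability vector $p$ on a finite set of integers is extended to $\mathbb Z$ by zero, and $p(A)=\sum_{i\in A}p(i)$. The name of an optimization problem also denotes its optimal value. Throughout, $\varepsilon$, $\delta$ and $\Delta f$ are positive real numbers.

\section{Data Independent Noise}\label{sec:indep}

Section~\ref{sec:problem} recalls the noise optimization problem and its dual. Section~\ref{sec:hier} recalls the bounding problems and states their convergence.

\subsection{The Optimization Problem}\label{sec:problem}

We make the same assumption on the loss as SLW. It requires neither symmetry nor monotonicity.

\begin{assumption}[Loss Function]\label{ass}
The function $c:\mathbb R\to[0,\infty)$ is continuous, and $c(x)\to\infty$ as $|x|\to\infty$.
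\end{assumption}

Let $\mathcal E$ consist of the pairs $(\varphi,A)$ with $|\varphi|\le\Delta f$ and $A\subseteq\mathbb R$ Borel. The best noise distribution solves
\begin{equation}\tag{$\rP$}
\begin{array}{ll}
\text{minimize}&\displaystyle\int c\dd\gamma\quad\text{over probability measures $\gamma$ on $\mathbb R$}\\[2mm]
\text{subject to}&\gamma(A)\le e^\varepsilon\cdot\gamma(A-\varphi)+\delta\qquad\forall(\varphi,A)\in\mathcal E,
\end{array}
\end{equation}
and the dual problem is
\begin{equation}\tag{$\rD$}
\begin{array}{ll}
\text{maximize}&\displaystyle\theta-\delta\sum_{(\varphi,A)}\psi(\varphi,A)\quad\text{over $\theta\in\mathbb R$ and finitely supported $\psi:\mathcal E\to[0,\infty)$}\\[5mm]
\text{subject to}&\displaystyle\theta\le c(x)+\sum_{(\varphi,A)}\psi(\varphi,A)\big(\ind{x\in A}-e^\varepsilon\ind{x+\varphi\in A}\big)\qquad\forall x\in\mathbb R.
\end{array}
\end{equation}
SLW allow $\psi$ to be a general non-negative measure. Insisting on a finite support only strengthens the difficult half of strong duality, which is $\rD\ge\rP$.

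\subsection{Convergence of the Bounding Problems}\label{sec:hier}

For $k\in\mathbb N$, let $\beta=\Delta f/k$ and $I_i=[i\beta,(i+1)\beta)$, $i\in\mathbb Z$. Denote by $c_i$ the average and by $\underline c_i$ the infimum of $c$ over the cell $I_i$. For $L\in\mathbb N$, let $\mathcal E_L$ consist of the pairs $(s,A)$ with $s\in[\pm k]$ and $A\subseteq[\pm L]$. For multipliers $\psi:\mathcal E_L\to[0,\infty)$, we write $\|\psi\|$ for their sum, and we set
\[
g_{s,A}(i)=\ind{i\in A}-e^\varepsilon\ind{i+s\in A},\qquad
G_\psi(i)=\sum_{(s,A)\in\mathcal E_L}\psi(s,A)\,g_{s,A}(i).
\]
If we identify $(s,A)$ with the shift $s\beta$ and the event $\bigcup_{i\in A}I_i$, then the two bounding problems of SLW read
\begin{equation}\tag{$\rP(L,\beta)$}
\begin{array}{ll}
\text{minimize}&\sum_i c_i\,p(i)\quad\text{over probability vectors $p$ on $[\pm L]$}\\[1mm]
\text{subject to}&\sum_i g_{s,A}(i)\,p(i)\le\delta\qquad\forall(s,A)\in\mathcal E_L
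\end{array}
\end{equation}
and
\begin{equation}\tag{$\rD(L,\beta)$}
\begin{array}{ll}
\text{maximize}&\theta-\delta\|\psi\|\quad\text{over $\theta\in\mathbb R$ and $\psi:\mathcal E_L\to[0,\infty)$}\\[1mm]
\text{subject to}&\theta\le\underline c_i+G_\psi(i)\qquad\forall i\in[\pm(L+k)].
\end{array}
\end{equation}

Our result involves three constants, none of which depends on $k$. We set
\[
N=1+\left\lceil\frac{1+e^\varepsilon}{\delta}\right\rceil
\qquad\text{and}\qquad
C=\frac1{\Delta f}\int_0^{N\Delta f}c(x)\dd x,
\]
and we use Assumption~\ref{ass} to fix an integer $\Lambda'\ge N$ such that $c(x)\ge C$ whenever $|x|\ge\Lambda'\Delta f$. Let $\omega$ be the modulus of continuity of $c$ on $[-\Lambda'\Delta f,(\Lambda'+1)\Delta f]$, that is, $\omega(\beta)$ is the maximum of $|c(x)-c(y)|$ over the points $x,y$ of this interval with $|x-y|\le\beta$.

\begin{theorem}\label{thm:main}
For all integers $\Lambda\ge\Lambda'$ and $k\ge1$, we have
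\[
\rP(\Lambda k,\Delta f/k)-\rD(\Lambda k,\Delta f/k)\le\omega(\Delta f/k).
\]
In particular, for every $\xi>0$ there is $k'\in\mathbb N$ such that the gap is at most $\xi$ for all $\Lambda\ge\Lambda'$ and $k\ge k'$.
\end{theorem}

The second statement is Theorem~1 of SLW, with the addition that $\Lambda'$ does not depend on $\xi$. Once the support is large enough, it therefore suffices to refine the grid.

To see why the theorem holds, note that $\rD(L,\beta)$ differs from the linear programming dual of $\rP(L,\beta)$ in two ways. It replaces $c_i$ with $\underline c_i$, which costs at most the oscillation of $c$ over a cell. It also has additional constraints for $|i|>L$. Since $G_\psi\ge-e^\varepsilon\|\psi\|$, these hold automatically wherever the loss exceeds $\theta+e^\varepsilon\|\psi\|$, and adding up the dual constraints of the cells in $[0,N\Delta f)$ shows that this number is at most $C$.

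\begin{corollary}[Strong Duality]\label{cor}
For all $\Lambda\ge\Lambda'$ and $k\ge1$, we have
\[
\rD(\Lambda k,\Delta f/k)\le\rD=\rP\le\rP(\Lambda k,\Delta f/k).
\]
Moreover, every optimal solution of $\rP$ is supported on the compact set $\{x:c(x)\le C\}$.
\end{corollary}

\begin{examplectd}
Here $N=20$, $C=200$ and $\omega(\beta)=\beta$, and we can take $\Lambda'=200$. For every $k$, the best piecewise constant density on $[-200,200+1/k)$ is thus within $1/k$ of optimal. We have not tried to make $\Lambda'$ small.
\end{examplectd}

\section{Data Dependent Noise}\label{sec:dep}

SLW also allow the noise distribution to depend on the query output. Section~\ref{sec:depproblem} recalls their bounding problems for this case, and Section~\ref{sec:depconv} examines when they converge.

\subsection{The Bounding Problems}\label{sec:depproblem}

The query outputs form a bounded interval $\Phi=[a,b)$, and they are weighted by a continuous probability density $w:\Phi\to[0,\infty)$. As in SLW, only those $k$ are considered for which $a$ and $b$ are multiples of $\beta=\Delta f/k$. Then $\Phi$ splits into consecutive cells $\Phi_1,\dots,\Phi_K$ of length $\beta$. Let $w_m$ be the average and $\underline w_m$ the infimum of $w$ over $\Phi_m$. The upper bounding problem is
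\begin{equation}\tag{$\rP'(L,\beta)$}
\begin{array}{ll}
\text{minimize}&\beta\sum_m w_m\sum_i c_i\,p_m(i)\quad\text{over probability vectors $p_m$ on $[\pm L]$}\\[1mm]
\text{subject to}&p_m(A)\le e^\varepsilon\cdot p_n(A-s)+\delta\\[1mm]
&\qquad\forall m,n\in[K],\ \forall(s,A)\in\mathcal E_L\text{ with }|n-m-s|\le1.
\end{array}
\end{equation}
The lower bounding problem has variables $\theta_m\in\mathbb R$ and $\psi_{mn}(A)\ge0$, where $m,n\in[K]$, $|m-n|\le k$ and $A\subseteq[\pm L]$:
\begin{equation}\tag{$\rD'(L,\beta)$}
\begin{array}{ll}
\text{maximize}&\beta\sum_m\theta_m-\beta\delta\sum_{m,n,A}\psi_{mn}(A)\\[1mm]
\text{subject to}&\theta_m\le\underline w_m\underline c_i+\sum_{n,A}\big(\ind{i\in A}\psi_{mn}(A)-e^\varepsilon\ind{i+m-n\in A}\psi_{nm}(A)\big)\\[1mm]
&\qquad\forall m\in[K],\ \forall i\in[\pm(L+k)].
\end{array}
\end{equation}
Its linear programming dual is
\begin{equation}\label{eq:relaxed}
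\begin{array}{ll}
\text{minimize}&\beta\sum_m\underline w_m\sum_i\underline c_i\,q_m(i)\quad\text{over probability vectors $q_m$ on $[\pm(L+k)]$}\\[1mm]
\text{subject to}&q_m(A)\le e^\varepsilon\cdot q_n(A+m-n)+\delta\\[1mm]
&\qquad\forall m,n\in[K]\text{ with }|m-n|\le k,\ \forall A\subseteq[\pm L].
\end{array}
\end{equation}
Problem~\eqref{eq:relaxed} is feasible, as we can place all mass on $L+1$, and so its optimal value is $\rD'(L,\beta)$.

\subsection{Convergence of the Bounding Problems}\label{sec:depconv}

Theorem~2 of SLW asserts that the gap between $\rP'(\Lambda k,\Delta f/k)$ and $\rD'(\Lambda k,\Delta f/k)$ tends to zero as $\Lambda$ and $k$ grow. This requires a condition on the zeros of $w$.

\begin{proposition}\label{prop:counter}
Let $\Delta f=1$, $\Phi=[0,2)$, $c(x)=|x|$, $e^\varepsilon=10$, $\delta=0.1$ and $w(\phi)=10^4\cdot\max\{0,|\phi-1|-0.99\}$. For all $\Lambda\ge2$ and all multiples $k$ of $100$, we have
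\[
\rD'(\Lambda k,1/k)\le0.03\qquad\text{and}\qquad\rP'(\Lambda k,1/k)\ge0.0396.
\]
\end{proposition}

Intuitively, a cell of weight zero in problem~\eqref{eq:relaxed} can move most of its mass beyond $[\pm L]$ at no cost, and that mass never appears on the left-hand side of a constraint. A genuine mechanism must keep this mass private as well. A related obstacle arises when a private algorithm is extended from a subset of the inputs to all of them \citep{BCSZ18}. Convergence is restored if the zeros of $w$ are negligible.

\begin{theorem}\label{thm:dep}
Assume that $w>0$ almost everywhere on $\Phi$. For every $\xi>0$, there are $\Lambda'',k''\in\mathbb N$ such that
\[
\rP'(\Lambda k,\Delta f/k)-\rD'(\Lambda k,\Delta f/k)\le\xi\qquad\forall\Lambda\ge\Lambda'',\ \forall k\ge k''.
\]
\end{theorem}

This result needs an argument of its own, because the constraints of $\rP'(L,\beta)$ with $s=n-m\pm1$ have no multipliers in $\rD'(L,\beta)$. We perturb the input and the output of an optimal solution to~\eqref{eq:relaxed} slightly so that it meets these constraints too. The proof uses the post-processing principle \citep[Proposition~2.1]{DR14}, and it borrows from SLW the idea of gaining slack in $\delta$ by mixing with a more private mechanism.

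\section{Conclusions}\label{sec:concl}

The data independent hierarchies of SLW converge because their multipliers are bounded uniformly over all grids. The bound makes the constraints far from the origin redundant, and what remains is the error of replacing a continuous loss with its infimum over a cell.

We leave two questions open. Firstly, our support bound grows polynomially in $1/\delta$ for polynomial losses, whereas the support of the truncated Laplace distribution grows logarithmically for fixed $\varepsilon$. It would be useful to know the right order. Secondly, one may look for a modification of $\rD'(L,\beta)$ that converges for all non-negative weights.

\newpage
\appendix
\begin{center}{\Large\textbf{E-Companion}}\end{center}

\section{Proofs of Section~\ref{sec:indep}}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $\beta=\Delta f/k$, $L'=\Lambda'k$, $L=\Lambda k$ and $S=\{0,\dots,Nk-1\}\subseteq[\pm L']$. For all $|s|\le k$ and $A\subseteq\mathbb Z$,
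\begin{equation}\label{eq:window}
\sum_{i\in S}g_{s,A}(i)\le|A\cap S|-|A\cap(S+s)|\le|S\setminus(S+s)|\le k.
\end{equation}
Since $1/N\le\delta$, the uniform distribution on $S$ is feasible in $\rP(L',\beta)$. Linear programming duality thus provides $\theta\in\mathbb R$ and $\psi:\mathcal E_{L'}\to[0,\infty)$ with
\begin{equation}\label{eq:lp}
\theta-\delta\|\psi\|=\rP(L',\beta)\ge0
\qquad\text{and}\qquad
\theta\le c_i+G_\psi(i)\quad\forall i\in[\pm L'].
\end{equation}
Add up the last inequalities over $i\in S$ and divide by $k$. By~\eqref{eq:window}, this gives $N\theta\le C+\|\psi\|$. As $\theta\ge\delta\|\psi\|$ and $(N-1)\delta\ge1+e^\varepsilon$, we obtain
\begin{equation}\label{eq:bound}
C\ge\theta+(N-1)\theta-\|\psi\|\ge\theta+e^\varepsilon\|\psi\|.
\end{equation}

We claim that $\theta-\omega(\beta)\le\underline c_i+G_\psi(i)$ for every $i\in\mathbb Z$. For $|i|\le L'$, this follows from~\eqref{eq:lp} and $\underline c_i\ge c_i-\omega(\beta)$. For $|i|>L'$, it follows from~\eqref{eq:bound}, since $\underline c_i\ge C$ by the choice of $\Lambda'$ and $G_\psi(i)\ge-e^\varepsilon\|\psi\|$. Hence $(\theta-\omega(\beta),\psi)$, with $\psi$ extended by zero, is feasible in $\rD(L,\beta)$, and
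\[
\rD(L,\beta)\ge\rP(L',\beta)-\omega(\beta)\ge\rP(L,\beta)-\omega(\beta).
\]
The last step holds because $g_{s,A}\le g_{s,A\cap[\pm L']}$ on $[\pm L']$, so that every feasible solution of $\rP(L',\beta)$ is feasible in $\rP(L,\beta)$. Finally, $\omega(\Delta f/k)\to0$ as $k\to\infty$, since $c$ is uniformly continuous on compact intervals.\qed

\subsection{Proof of Corollary~\ref{cor}}

Let $L=\Lambda k$. We show that $\rD(L,\beta)\le\rD\le\rP\le\rP(L,\beta)$. Letting $k\to\infty$ in Theorem~\ref{thm:main} then gives $\rD=\rP$. The middle inequality follows by integrating the constraint of $\rD$ against any $\gamma$ that is feasible in $\rP$.

For the first inequality, note that $(0,0)$ is feasible in $\rD(L,\beta)$. It thus suffices to consider feasible $(\theta,\psi)$ with $\theta\ge\delta\|\psi\|$. Since $\underline c_i\le c_i$, the derivation of~\eqref{eq:bound} applies to them, and we obtain
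\begin{equation}\label{eq:pointwise}
c(x)+G_\psi(\lfloor x/\beta\rfloor)-\theta\ge\max\{0,c(x)-C\}\qquad\forall x\in\mathbb R.
\end{equation}
Indeed, the left-hand side is at least $c(x)-C$ by~\eqref{eq:bound}. If $c(x)<C$, then $\lfloor x/\beta\rfloor\in[\pm L]$, and the left-hand side is non-negative by feasibility. Identifying $(s,A)$ with $(s\beta,\bigcup_{i\in A}I_i)$, we conclude that $(\theta,\psi)$ is feasible in $\rD$.

For the last inequality, let $p$ be feasible in $\rP(L,\beta)$. As $p$ vanishes outside $[\pm L]$, it satisfies $p(T)\le e^\varepsilon p(T-s)+\delta$ for all $T\subseteq\mathbb Z$ and $|s|\le k$. The measure $\gamma$ with density $p(\lfloor x/\beta\rfloor)/\beta$ has expected loss $\sum_ic_ip(i)$. For $(\varphi,A)\in\mathcal E$ and $u\in[0,1)$, set $A_u=\{i\in\mathbb Z:(i+u)\beta\in A\}$ and $s_u=-\lfloor u-\varphi/\beta\rfloor\in[\pm k]$. Then
\[
\gamma(A)=\int_0^1p(A_u)\dd u\le e^\varepsilon\int_0^1p(A_u-s_u)\dd u+\delta=e^\varepsilon\gamma(A-\varphi)+\delta,
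\]
so $\gamma$ is feasible in $\rP$.

Finally, integrating~\eqref{eq:pointwise} against an optimal solution $\gamma$ of $\rP$ and optimizing over $(\theta,\psi)$ gives $\int\max\{0,c-C\}\dd\gamma\le\rP-\rD(L,\beta)\le\omega(\beta)$ for every $k$. The integral therefore vanishes.\qed

\section{Proofs of Section~\ref{sec:dep}}

\subsection{Proof of Proposition~\ref{prop:counter}}

We have $K=2k$ and $L=\Lambda k\ge2k$. Call a cell $m$ \emph{left} if $m\le0.01k$, \emph{right} if $m>1.99k$, and \emph{middle} otherwise. The left cells and the right cells each carry a total weight of $1/2$, and $w$ vanishes on the middle cells.

To bound $\rD'(L,\beta)$, let $q_m$ be the law of $Y_m-m$, where $Y_m$ has the following distribution.
\[
\begin{array}{l|ccc}
&\Prob[Y_m=1]&\Prob[Y_m=2k]&\Prob[Y_m=m+L+1]\\\hline
m\text{ left}&0.99&0.01&0\\
m\text{ middle}&0.1&0.1&0.8\\
m\text{ right}&0.01&0.99&0
\end{array}
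\]
The last column does not contribute to $q_m(A)$ for $A\subseteq[\pm L]$. In the other two columns, the entries of adjacent rows differ by a factor of at most $10=e^\varepsilon$. Since left and right cells are more than $k$ apart, $q$ is feasible in~\eqref{eq:relaxed}. As $\underline c_i\le|i|/k$, every left or right cell satisfies $\sum_i\underline c_iq_m(i)\le0.01+0.01\cdot2$. Hence $\rD'(L,\beta)\le0.03$.

To bound $\rP'(L,\beta)$, take any feasible $p$, and let $Z_m-m$ have the law $p_m$. Every $m\in[2k]$ satisfies $|m-k|\le k$, so the constraints with $s=m-k$ give
\[
\Prob[Z_k\in T]\le10\cdot\Prob[Z_m\in T]+0.1\qquad\forall T\subseteq\mathbb Z.
\]
Set $\alpha=\Prob[Z_k>k]$. For a left cell, the event $Z_m>k$ has probability at least $(\alpha-0.1)/10$. For a right cell, the event $Z_m\le k$ has probability at least $(0.9-\alpha)/10$. In either case, the event implies $c_{Z_m-m}\ge0.99$. The objective value of $p$ is thus at least $\frac12\cdot0.99\cdot0.08=0.0396$.\qed

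\medskip
The bounding problems depend on the query only through $\Delta f$ and $\Phi$. The values above do arise from a query that satisfies Assumption~3 of SLW, which asks that the neighbors of each database $D$ attain all outputs in $[f(D)-\Delta f,f(D)+\Delta f]\cap\Phi$. Take three rows $u^1,u^2,u^3\in[0,1)^3$, and let $z_i$ be the fractional part of $\sum_{j\ne i}u^j_i$. Set $f=\max\{z_2,z_3\}$ if $z_1<1/2$ and $f=1+\min\{z_2,z_3\}$ otherwise. Replacing row $i$ fixes $z_i$ and moves the other two coordinates freely. For $i=1$, the output sweeps out whichever of $[0,1)$ and $[1,2)$ contains $f(D)$, and for $i=2,3$ it sweeps out $[z_i,z_i+1]$. The union of the three sets is $[f(D)-1,f(D)+1]\cap[0,2)$, as required.

\subsection{Proof of Theorem~\ref{thm:dep}}

Let $H=b-a=K\beta$, and fix $R>H$ such that $c(x)\ge\max_{[-H,0]}c$ whenever $|x|\ge R-H$. Let $M$ be the maximum and $\omega'$ the modulus of continuity of $c$ on $[-R-H,R+H]$. Fix $\eta\in(0,1)$, and set $r=\lfloor\eta K\rfloor$ and $L=\Lambda k$. Throughout, $\Lambda$ and $k$ exceed thresholds that depend only on $\eta$ and the problem data. In particular, we assume that $\Lambda\ge N$, $\Lambda\Delta f\ge R+H$, $r\ge1$ and $\eta(k+1)\ge1$.

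Let $q$ be optimal in~\eqref{eq:relaxed}, let $Y_n-n$ have the law $q_n$, and let $t_n=\Prob[|Y_n-n|>L]$. Step~1 bounds the tails $t_n$. Step~2 constructs a solution to $\rP'(L,\beta)$, Step~3 shows that it is feasible, and Step~4 bounds its loss.

\medskip\noindent\emph{Step 1.}
By~\eqref{eq:window}, using the uniform distribution on $S$ in every cell is feasible in~\eqref{eq:relaxed}, so $\rD'(L,\beta)\le C$. With $\kappa=\inf\{c(x):|x|\ge\Lambda\Delta f\}$, we therefore have $\kappa\beta\sum_n\underline w_nt_n\le C$. For every $\alpha>0$, it follows that
\[
\beta\sum_nt_n\le\beta\cdot|\{n:\underline w_n<\alpha\}|+\frac{C}{\alpha\kappa}.
\]
The second term tends to zero as $\Lambda\to\infty$. By the continuity of $w$ and Fatou's lemma, the limit superior of the first term as $k\to\infty$ is at most the Lebesgue measure of $\{\phi\in\Phi:w(\phi)\le\alpha\}$. This measure tends to zero with $\alpha$, since $w>0$ almost everywhere. Hence $\beta\sum_nt_n\to0$ as $\min\{\Lambda,k\}\to\infty$. Since $r\beta\to\eta H>0$, we may assume that
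\begin{equation}\label{eq:tail}
\frac1r\Big(1+\sum_nt_n\Big)\le\eta\delta.
\end{equation}

\noindent\emph{Step 2.}
Let $J$ and $U$ be uniform on $[r]$, and let $B\in\{0,1\}$ satisfy $\Prob[B=0]=\eta$, where $J$, $U$, $B$ and $(Y_n)_n$ are independent. Set $\pi(y)=y\cdot\ind{|y|\beta\le R}$, and define
\[
\sigma(m)=\lceil(1-\eta)m\rceil+J,\qquad Z_m=B\cdot\pi(Y_{\sigma(m)})+U.
\]
The map $m\mapsto\lceil(1-\eta)m\rceil=m-\lfloor\eta m\rfloor$ takes $[K]$ onto $[K-r]$. Thus $\sigma(m)\in[K]$ and $|\sigma(m)-m|\le r$. Moreover, $(1-\eta)(k+1)\le k$ shows that
\begin{equation}\label{eq:contract}
|m-n|\le k+1\quad\Longrightarrow\quad|\sigma(m)-\sigma(n)|\le k.
\end{equation}
The cells $I_{Z_m-m}$ and $I_{\pi(Y_n)-n}$ always lie in $[-R-H,R+H]$. In particular, the law $p_m$ of $Z_m-m$ is a probability vector on $[\pm L]$.

\medskip\noindent\emph{Step 3.}
Applying the constraints of~\eqref{eq:relaxed} to $A=(T-m)\cap[\pm L]$ gives
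\begin{equation}\label{eq:almost}
\Prob[Y_m\in T]\le e^\varepsilon\,\Prob[Y_n\in T]+\delta+t_m\qquad\forall T\subseteq\mathbb Z,\ |m-n|\le k.
\end{equation}
Now fix a constraint $(m,n,s,A)$ of $\rP'(L,\beta)$, so that $|m-n|\le k+1$. The set $T=A-s+n$ is a translate of $A+m$ by at most one unit, and $U$ and $U\pm1$ have total variation distance $1/r$. Hence $p_m(A)=\Prob[Z_m\in A+m]\le\Prob[Z_m\in T]+1/r$. Next, condition on $(B,J,U)$. If $B=0$, then $Z_m=Z_n$. If $B=1$, then~\eqref{eq:contract} allows us to apply~\eqref{eq:almost} to the cells $\sigma(m),\sigma(n)$ and the set $\pi^{-1}(T-U)$. Since $\E[t_{\sigma(m)}]\le\frac1r\sum_jt_j$, we obtain from~\eqref{eq:tail} that
\[
p_m(A)\le e^\varepsilon\,\Prob[Z_n\in T]+(1-\eta)\delta+\frac1r\Big(1+\sum_jt_j\Big)\le e^\varepsilon p_n(A-s)+\delta.
\]
Thus $p$ is feasible in $\rP'(L,\beta)$.

\medskip\noindent\emph{Step 4.}
Let $F_n=\E[\underline c_{\pi(Y_n)-n}]\in[0,M]$. If $|y|\beta>R$, then all $x\in I_{y-n}$ satisfy $|x|\ge R-H$, whereas $I_{-n}\subseteq[-H,0]$. The choice of $R$ thus gives $\underline c_{\pi(y)-n}\le\underline c_{y-n}$ for all $y\in\mathbb Z$, and so
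\begin{equation}\label{eq:F}
\beta\sum_n\underline w_nF_n\le\rD'(L,\beta).
\end{equation}
If $B=1$, the indices $Z_m-m$ and $\pi(Y_{\sigma(m)})-\sigma(m)$ differ by at most $2r$, so the points of the two cells are at most $(2r+1)\beta\le3\eta H$ apart. If $B=0$, the loss is at most $M$. With the probability vector $\nu_n=\beta\sum_mw_m\Prob[\sigma(m)=n]$, we therefore have
\begin{equation}\label{eq:loss}
\rP'(L,\beta)\le\beta\sum_mw_m\,\E[c_{Z_m-m}]\le\sum_n\nu_nF_n+\omega'(3\eta H)+\eta M.
\end{equation}

It remains to compare the weights in~\eqref{eq:F} and~\eqref{eq:loss}. Extend $w$ by zero outside $\Phi$, and set
\[
w^\eta(\phi)=\inf\{w(\phi'):|\phi'-\phi|<2\eta H\},\qquad v_n=\int_{\Phi_n}w^\eta(\phi)\dd\phi.
\]
The function $w^\eta$ is upper semicontinuous and hence measurable. Since $(r+1)\beta\le2\eta H$, we have $v_n\le\beta\underline w_m$ whenever $|m-n|\le r$, and $v_n=0$ unless $r<n\le K-r$. If $r<n\le K-r$, then for each value of $J$ there is an $m\in[K]$ with $\sigma(m)=n$, and this $m$ satisfies $|m-n|\le r$. Hence $v_n\le\min\{\nu_n,\beta\underline w_n\}$ for all $n$, and~\eqref{eq:F} yields
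\[
\sum_n\nu_nF_n\le\sum_nv_nF_n+M\sum_n(\nu_n-v_n)\le\rD'(L,\beta)+M\Big(1-\int_\Phi w^\eta\Big).
\]
Together with~\eqref{eq:loss}, this shows that for all sufficiently large $\Lambda$ and $k$,
\[
\rP'(L,\beta)-\rD'(L,\beta)\le\omega'(3\eta H)+M\Big(\eta+1-\int_\Phi w^\eta\Big).
\]
As $\eta\downarrow0$, the functions $w^\eta$ increase to $w$ on the interior of $\Phi$, and $\int_\Phi w^\eta\to1$ by monotone convergence. The right-hand side depends on neither $\Lambda$ nor $k$, and it is at most $\xi$ for a sufficiently small $\eta$.\qed

\end{document}
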